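# Medoids in almost linear time without randomness: a threshold at p = 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast medoid algorithms evaluate randomly chosen distances, and for general metrics the randomness is known to be necessary. We ask whether it is necessary for $\ell_p$ distances, and find that the answer changes at $p=2$. For $1\le p\le2$, and also for cosine and Jaccard distances, a deterministic algorithm `Med-det` finds a $(1+\epsilon)$-approximate medoid with $O(n/\epsilon^2)$ distance evaluations. This is optimal for $\ell_p$. For every $p>2$, deterministic algorithms need $\Omega(n^2)$ evaluations to beat an explicit ratio greater than 1, while a ratio close to it is achievable with $n\,\mathrm{polylog}\,n$ evaluations. Both ratios are $1+\Theta(\sqrt{p-2})$ near $p=2$, and they agree to within $0.21\%$ for all $p\ge3$.

## 1 INTRODUCTION

The medoid of a data set is the member with the least average distance to the data. It is a popular cluster representative because it is an actual data point and is defined by distances alone. Finding it by brute force takes $\binom n2$ distance evaluations.

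The methods that avoid this cost are randomized. `RAND` [12] compares every point with a random sample. `trimed` [18] visits the points in random order and prunes with the triangle inequality. `Med-dit`, due to Bagaria, Kamath, Ntranos, Zhang and Tse [1], treats each point as a bandit arm and each random distance as a pull. Correlating the pulls improves it further [2]. In any metric space, $O(n/\epsilon^2)$ randomized evaluations give a point within a factor $1+\epsilon$ of the optimum [14, 9].

Deterministic algorithms fare much worse. For each integer $k\ge2$, ratio $2k$ is achievable with $O(n^{1+1/k})$ evaluations [22, 6]. Chang proved that this trade-off is optimal for general metrics, and that any ratio below 4 needs $\Omega(n^2)$ evaluations [5, 6]. So $n^{1+o(1)}$ evaluations give no constant ratio at all.

The experiments in [1], however, use the $\ell_1$ and cosine distances, which are far from arbitrary. *Does one need random pulls for such distances?* We know of no earlier treatment of this question. Table 1 gives our answer, in terms of

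$$
\underline\rho_p=\frac{2^{1-1/p}}{(1+z_p^{\,p})^{1/p}},\qquad
\overline\rho_p=\min\left\{2^{1-1/p},\ 1+30\sqrt{p-2}\right\},
$$

where $z_p=(2^{p-1}-1)^{1/p}-(2^{p-1}-2)^{1/p}$.

| Distance | Almost linear cost achieves | $\Omega(n^2)$ is needed for |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | every ratio $>1$ | no fixed ratio $>1$ |
| $\ell_p$, $2<p<\infty$ | every ratio $>\overline\rho_p$ | every ratio $<\underline\rho_p$ |
| $\ell_3$ | $1.588$ | $1.584$ |
| $\ell_4$ | $1.68180$ | $1.68178$ |
| $\ell_\infty$ (known [5, 6]) | no constant ratio | every ratio $<4$ |

*Table 1: Deterministic medoid approximation in unrestricted dimension.*

The main idea is to ask when a few distances can *prove* that a small reference set represents the data. For $p\le2$ they can, because every average distance is governed by a single centroid in a Hilbert space. For $p>2$ they cannot: two parts of an equilateral set may lie at different distances from a further point. An expander still estimates *most* average distances correctly, and this is enough to come close to the best possible ratio.

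Section 2 sets up the model, and Section 3 presents `Med-det`. Section 4 proves the lower bounds. Section 5 gives the algorithm for $p>2$, with three analytic lemmas proved in the appendices.

## 2 PROBLEM FORMULATION

Let $x_1,\dots,x_n$ be points, not necessarily distinct, with distances $d_{ij}$. We write $\mathbb E$ for an average over a finite set, and put $\mu_i=\mathbb E_{j\in[n]}d_{ij}$. This differs from the normalization in [1] by the factor $(n-1)/n$, which affects no ratio.

**Definition 1.** A *medoid* is an index $i^*$ minimizing $\mu_i$. Let $\mu^*=\mu_{i^*}$ and $\Delta_i=\mu_i-\mu^*$. A *$\rho$-medoid* is an index $i$ with $\mu_i\le\rho\mu^*$.

The following example shows the basic obstacle for deterministic algorithms.

**Example 1.** Answer every evaluation with 2. After $o(n^2)$ evaluations, some point other than the output has taken part in only $o(n)$ of them. Set all its unevaluated distances to 1. The result is a metric in which the output is worse than the medoid by a factor $2-o(1)$.

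This adversary alters one point's distances and nothing else. Many common distances leave much less freedom.

**Example 2.** A distance has *negative type* if $d_{ij}=\|\phi_i-\phi_j\|^2$ for some vectors $\phi_i$ in a Hilbert space. Squared Euclidean and cosine distances have this form by definition. So does the $\ell_p$ distance for $1\le p\le2$, by Schoenberg's theorem [11], and so does the Jaccard distance, which embeds in $\ell_1$ [7].

### 2.1 The Distance Evaluation Model

An algorithm knows $n$ and the class of the distance. It learns about the data only by evaluating entries $d_{ij}$, chosen adaptively. As in [1], its cost is the number of evaluations. It sees neither coordinates nor the vectors $\phi_i$, so shortcuts such as sorting each coordinate of $\ell_1$ data are unavailable. Points of $\ell_p$ may have any finite dimension. All algorithms below are deterministic.

### 2.2 Connection with the Centroid

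Suppose $d$ has negative type. For a set $S$ of indices, let

$$m(S)=\mathbb E_{i\in S}\,\phi_i,\qquad V(S)=\mathbb E_{i\in S}\|\phi_i-m(S)\|^2 .$$

Write $m=m([n])$ and $V=V([n])$. Expanding the square gives

$$\mathbb E_{j\in S}\,d_{ij}=\|\phi_i-m(S)\|^2+V(S).\tag{1}$$

So the medoid is the point nearest to $m$, and any set whose centroid is near $m$ can stand in for a random sample. Inner products of differences can be read from distances:

$$2\langle\phi_i-\phi_j,\phi_k-\phi_l\rangle=d_{il}+d_{jk}-d_{ik}-d_{jl}.\tag{2}$$

## 3 ALGORITHM

`Med-det` halves the data repeatedly while keeping its centroid almost fixed.

> **Algorithm 1: `Med-det`$(h)$**, for an integer $h$ with $100\le h\le n$
>
> 1. Let $T=\lfloor\log_2(n/h)\rfloor$. Let $S_0$ be the first $2^T\lfloor n/2^T\rfloor$ indices.
> 2. For $t=0,\dots,T-1$:
>    - Pair up $S_t$. Group the pairs into blocks of between $b_t$ and $2b_t$ pairs, where $b_t=\min\{\lceil h2^{t/2}\rceil,|S_t|/2\}$.
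>    - In each block $B$, evaluate all distances. Let $v_1,v_2,\dots$ be the vectors $\phi_i-\phi_j$ of its pairs. Using (2), orient the pairs in turn so that $\langle v_l,v_1+\dots+v_{l-1}\rangle\le0$.
>    - The first members of the pairs form one half of $B$, and the second members form the other. Put into $S_{t+1}$ the half with the smaller total distance to $B$.
> 3. Compute $s_i=\mathbb E_{j\in S_T}d_{ij}$ for every $i$. Return an index $o$ minimizing $s_i$.

**Theorem 1.** *Let $d$ have negative type. Then `Med-det`$(h)$ uses $O(nh)$ evaluations and arithmetic operations. With $\theta=26/\sqrt h$, all $i,j$ satisfy*

$$|(s_i-s_j)-(\mu_i-\mu_j)|\le\theta(\mu_i+\mu_j).\tag{3}$$

*Consequently:*

*(a) For $0<\epsilon\le1$, a $(1+\epsilon)$-medoid can be found with $O(n/\epsilon^2)$ evaluations.*

*(b) An exact medoid can be found with $O(nH)$ evaluations. Here $H$ is the least positive integer such that at most $H$ points have $\Delta_i\le\mu^*/\sqrt H$. The algorithm need not know $H$.*

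Inequality (3) plays the role of the confidence intervals of `Med-dit`, but it never fails and needs no tail assumption. If all but $O(1)$ of the gaps are $\Omega(\mu^*)$, the exact medoid costs $O(n)$ evaluations. When many gaps are small, the randomized bound of [1] can be lower than (b).

**Remark 1.** Blockwise halving is a standard derandomization method [8]. Greedy signs for kernel sums appear in [16], and growing blocks in [20]. What is specific here is the rule for choosing a half. It controls the variance without a known center, and so gives relative error on unbounded data.

*Proof.* Consider a block $B$ with $b$ pairs and retained half $B'$. The orientation rule gives

$$\Big\|\sum_l v_l\Big\|^2\le\sum_l\|v_l\|^2\le4b\,V(B).$$

The shift $e_B=m(B')-m(B)$ equals $\pm\frac1{2b}\sum_l v_l$, so $\|e_B\|^2\le V(B)/b$. By (1), the choice of half ensures that $\mathbb E_{i\in B'}\|\phi_i-m(B)\|^2\le V(B)$.

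Now average over the blocks of round $t$, weighted by size, and let $c_B=m(B)-m(S_t)$. Then $\mathbb E_B[V(B)+\|c_B\|^2]=V(S_t)$. Hence

$$\|m(S_{t+1})-m(S_t)\|\le\sqrt{V(S_t)/b_t}.$$

Also, $V(S_{t+1})$ is at most the mean squared distance from $S_{t+1}$ to $m(S_t)$, so

$$V(S_{t+1})\le\mathbb E_B\big[V(B)+\|c_B\|^2+2\|e_B\|\|c_B\|\big]\le(1+b_t^{-1/2})\,V(S_t).$$

Since $|S_t|\ge h2^{T-t}$,

$$\sum_{t<T} b_t^{-1/2}\le h^{-1/2}\sum_{t<T}\big(2^{-t/4}+2^{-(T-1-t)/2}\big)\le\frac{10}{\sqrt h}\le1 .$$

Step 1 drops fewer than $n/h$ points. Thus $V(S_0)\le2V$, and Cauchy–Schwarz gives $\|m(S_0)-m\|\le2\sqrt{V/h}$. It follows that $V(S_t)\le2eV$ for every $t$, and

$$\|m(S_T)-m\|\le(2+10\sqrt{2e})\sqrt{V/h}\le\theta\sqrt V .$$

By (1), the left side of (3) equals $2|\langle\phi_i-\phi_j,m(S_T)-m\rangle|$, which is at most $2\theta\sqrt{d_{ij}V}$. Since $d_{ij}\le2(\mu_i-V)+2(\mu_j-V)$, we have

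$$4\sqrt{d_{ij}V}\le d_{ij}+4V\le2(\mu_i+\mu_j).$$

This proves (3). Round $t$ costs $O(|S_t|b_t)=O(nh2^{-t/2})$. Step 3 costs $O(nh)$, because $|S_T|<2h$.

For (a), inequality (3) gives $(1-\theta)\mu_o\le(1+\theta)\mu^*$, so $h=O(\epsilon^{-2})$ suffices. Here and in (b), we use brute force if $h>n$.

For (b), try $h=128,256,\dots$. Each time, evaluate $\mu_o$ exactly and form

$$C=\{i:s_i-s_o\le2\theta\mu_o\}.$$

By (3), $C$ contains every medoid. As soon as $|C|\le h$, evaluate its members exactly and return the best. If $\theta\le1/10$, then (3) shows that every $i\in C$ has

$$\mu_i\le\frac{(1+3\theta)(1+\theta)}{(1-\theta)^2}\,\mu^*\le(1+8\theta)\mu^*.$$

So $|C|\le H$ once $h\ge260^2H$, and the costs up to that point sum to $O(nH)$. ∎

## 4 LOWER BOUNDS

**Theorem 2.** *Suppose a deterministic algorithm finds a $\rho$-medoid of any $n\ge16$ points of $\ell_p$ with at most $Q$ evaluations.*

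*(a) If $1\le p<\infty$ and $\rho=1+\epsilon$ with $0<\epsilon\le1/12$, then $Q\ge\min\{n^2/32,\ n/(512\epsilon^2)\}$.*

*(b) If $2<p<\infty$, then*

$$Q\ge\frac{(n-1)^2}{2}\Big(\frac1\rho-\frac1{\underline\rho_p}\Big)-\frac{n-1}2 .$$

Part (a) shows that Theorem 1(a) is optimal for $1\le p\le2$. Part (b) shows that it fails for every $p>2$: there $z_p^{\,p}<2^{p-1}-1$, so $\underline\rho_p>1$. As $p\downarrow2$ we have $z_p=1-(1+o(1))\sqrt{2(p-2)\ln2}$, and therefore

$$\underline\rho_p=1+(1+o(1))\sqrt{\tfrac12(p-2)\ln2}.$$

*Proof.* In both parts, every evaluation between distinct indices receives the same answer. Let $G$ be the graph of evaluated pairs, and let $o$ be the output. We then construct points consistent with the answers.

(a) Finite Euclidean sets embed isometrically in $\ell_p$ [11], so we work in $\ell_2$. Answer $\sqrt2$, and assume $Q\le n^2/32$.

At least $n/2$ vertices of $G$ have degree at most $4Q/n\le n/8$. Choose one of them, $u\ne o$. Let $B$ consist of these vertices, except for $u$, $o$ and the neighbors of $u$. Then $|B|\ge n/4$. Color $G[B]$ properly with $k=\lfloor4Q/n\rfloor+1$ colors.

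Place the points of color $c$ at the basis vector $e_c$, and place $u$ at $k^{-1/2}(e_1+\dots+e_k)$. Give every other point a new basis vector. All evaluated distances, and all distances from $o$ to other points, equal $\sqrt2$. The distance from $u$ to each point of $B$ is at most $\sqrt2\,(1-\frac1{2\sqrt k})$. Hence

$$\mu_u\le\Big(1-\frac1{8\sqrt k}\Big)\mu_o.$$

This forces $k\ge1/(64\epsilon^2)$, and so $Q\ge n(k-1)/4\ge n/(512\epsilon^2)$.

(b) Answer $2^{1-1/p}$. Choose $u\ne o$ of degree at most $2Q/(n-1)$. Let $A$ consist of $o$ and the neighbors of $u$. Let $B$ be the remaining indices other than $u$.

Take $n$ rows $w_1,\dots,w_n$ of a Hadamard matrix, scaled so that $\|w_i\|_p=1$. Two rows differ in half their coordinates, so $\|w_i-w_j\|_p^p=2^{p-1}$. With $\sigma=(2^{p-1}-2)^{1/p}$, define

$$x_a=(w_a,0,\sigma)\ \ (a\in A),\qquad x_b=(0,w_b,0)\ \ (b\in B),\qquad x_u=(0,0,-z_p).$$

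The $p$-th powers of the distances are:

- $2^{p-1}$ within $A$ and within $B$;
- $2+\sigma^p=2^{p-1}$ between $A$ and $B$;
- $1+(\sigma+z_p)^p=2^{p-1}$ between $u$ and $A$;
- $1+z_p^{\,p}$ between $u$ and $B$.

No pair of the last kind was evaluated, so all the answers were correct. Therefore

$$\frac1\rho\le\frac{\mu_u}{\mu_o}\le\frac1{\underline\rho_p}+\frac{|A|}{n-1}.$$

Substituting $|A|\le1+2Q/(n-1)$ finishes the proof. ∎

## 5 ALGORITHM FOR p > 2

**Theorem 3.** *For every $2<p<\infty$ and $\epsilon>0$, a deterministic algorithm finds a $(\overline\rho_p+\epsilon)$-medoid of $n$ points of $\ell_p$ with at most $C_{p,\epsilon}\,n(\log n)^{O(p)}$ evaluations, in any dimension.*

For $p\ge3$ we have $z_p\le z_3$, and hence

$$\overline\rho_p/\underline\rho_p=(1+z_p^{\,p})^{1/p}<1.0021.$$

**Remark 2.** We do not determine the cost of ratios between $\underline\rho_p$ and $\overline\rho_p$. The constant $C_{p,\epsilon}$ is large, and we make no claim that this algorithm is practical.

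### 5.1 Estimating Most Average Distances

Expanders have been used to estimate the average of *all* pairwise distances [3, 17]. We need an accurate estimate for most individual points. Let $J$ be the $n\times n$ matrix with all entries $1/n$.

**Lemma 1.** *Fix $p>2$ and a polynomial $P$. There is a constant $C$ with the following property. If $u_1,\dots,u_n,y_1,\dots,y_n$ lie in the unit ball of $\ell_p$, and $W$ is doubly stochastic with $\|W-J\|_{2\to2}\le\lambda$, then*

$$\mathbb E_{v\in[n]}\Big|\sum_j(W-J)_{vj}\,P\big(\|u_v-y_j\|_p^p\big)\Big|\le C\lambda^{1/p}.$$

The proof is in Appendix A. We cannot tell which estimates are wrong, so we discard only half the candidates at a time and then estimate again.

**Lemma 2.** *Suppose the points have diameter at most 1. Given $\delta\in(0,1)$ and real numbers $g_1,\dots,g_n$, one can use $C_{p,\delta}\,n(\log n)^{O(p)}$ evaluations to find $o$ such that*

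$$\mu_o+g_o\le\sum_iw_i(\mu_i+g_i)+\delta$$

*for every probability vector $w$ with $\max_iw_i\le2/(\delta n)$.*

*Proof.* Choose a polynomial $P$ with $|P(t^p)-t|\le\delta/4$ on $[0,1]$. Then $G_i=g_i+\mathbb E_jP(d_{ij}^p)$ is within $\delta/4$ of $\mu_i+g_i$.

For every $n$ and $\lambda\le1/2$, one can construct a regular multigraph on $[n]$, of degree $\lambda^{-O(1)}$, whose normalized adjacency matrix has $\|W-J\|_{2\to2}\le\lambda$. It suffices to take a power of a lazy constant-degree expander [13].

Given a candidate set $I$, choose a map $\pi:[n]\to I$ whose fibers all have size at least $n/(2|I|)$. Compute

$$\hat G_i=g_i+\mathbb E_{v\in\pi^{-1}(i)}\sum_jW_{vj}P(d_{ij}^p)\qquad(i\in I).$$

This costs $n\lambda^{-O(1)}$ evaluations. After a translation the points lie in the unit ball, so Lemma 1 with $u_v=x_{\pi(v)}$ and $y_j=x_j$ gives

$$\mathbb E_{i\in I}|\hat G_i-G_i|\le\gamma:=2C\lambda^{1/p}.$$

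Replace $I$ by the set $I'$ of its $\lceil|I|/2\rceil$ members with the smallest estimates. Start from $I=[n]$ and repeat until one index $o$ remains.

For a vector $a$, let $M_I(a)$ be the minimum of $\sum_iw_ia_i$ over probability vectors on $I$ with entries at most $2/(\delta|I|)$. Then

$$|M_I(a)-M_I(a')|\le\frac2\delta\,\mathbb E_{i\in I}|a_i-a_i'|.$$

Some minimizer for $M_I(\hat G)$ is supported on $I'$, and it is also feasible for $I'$. Thus $M_{I'}(\hat G)\le M_I(\hat G)$. The average error on $I'$ is at most $2\gamma$, so

$$M_{I'}(G)\le M_I(G)+6\gamma/\delta.$$

Choose $\lambda$ so that $\gamma\le\delta^2/(12\lceil\log_2n\rceil)$. Then $G_o\le M_{[n]}(G)+\delta/2$, which proves the inequality. This choice allows $1/\lambda=O_{p,\delta}((\log n)^p)$, which gives the stated cost. ∎

### 5.2 Two Geometric Facts

The first fact shows that a constant fraction of the points are good answers. The second says that $\ell_p$ is nearly Euclidean when $p$ is near 2. Both are proved in Appendix B.

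**Lemma 3.** *Let $p\ge2$, and let $r_i>0$ satisfy $r_i\ge\|x_i\|_p$. The probability vector with $w_i\propto1/r_i$ satisfies $\sum_iw_i\mu_i\le2^{1-1/p}\,\mathbb E_ir_i$.*

**Lemma 4.** *For $p\ge2$ there is a map $\mathcal M:\ell_p\to\ell_2$ with $\|\mathcal Mx\|_2=\|x\|_p$ and*

$$\big|\,\|\mathcal Mx-\mathcal My\|_2-\|x-y\|_p\big|\le(p-2)(\|x\|_p+\|y\|_p).$$

### 5.3 Proof of Theorem 3

For the analysis, place the origin at the medoid. We use two consequences of the triangle inequality:

$$d_{ij}\le\mu_i+\mu_j,\qquad \bar\mu:=\mathbb E_i\mu_i\le2\mu^*.$$

Steps 1 and 2 assume diameter at most 1, and reach $\overline\rho_p\mu^*$ up to an arbitrarily small additive error. Step 3 removes the assumption.

**Step 1: the ratio $2^{1-1/p}$.** Apply Lemma 3 with $r_i=\|x_i\|_p+\delta\in[\delta,2]$. Its weights are at most $2/(\delta n)$. So Lemma 2, with $g=0$, returns $o$ with

$$\mu_o\le2^{1-1/p}\mu^*+3\delta.$$

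**Step 2: the ratio $1+30\sqrt\eta$, where $\eta=p-2$.** We may assume $\sqrt\eta<1/30$, since otherwise Step 1 is stronger. We build a reference list greedily, as in kernel herding [10].

Let $L=\lceil1/\delta\rceil$ and $k(i,j)=\mu_i+\mu_j-d_{ij}-\bar\mu$, so that $\mathbb E_jk(i,j)=0$. Suppose we have chosen $a_1,\dots,a_{t-1}$ and evaluated all distances from them. Put

$$\psi_t(i)=\frac2L\sum_{s<t}k(a_s,i)+5\eta\mu_i .$$

Up to an additive constant, $\psi_t(i)=c_t(\mu_i+g_i)$, where $0<c_t\le3$ and the $g_i$ are known. Lemma 2 with uniform $w$ therefore finds $a_t$ with $\psi_t(a_t)\le5\eta\bar\mu+3\delta$. After $L$ steps, return an index $o$ minimizing $\mathbb E_td_{o,a_t}$.

To analyze this choice, define

$$\mathcal E=\mathbb E_{s,t}k(a_s,a_t)=2\,\mathbb E_{t,j}d_{a_t,j}-\mathbb E_{s,t}d_{a_s,a_t}-\mathbb E_{i,j}d_{ij}.$$

Average the bounds on $\psi_t(a_t)$, and add the diagonal terms, for which $k(a_t,a_t)\le2$. This gives

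$$\mathcal E+5\eta\,\mathbb E_t\mu_{a_t}\le10\eta\mu^*+5\delta.\tag{4}$$

Let $d'_{ij}=\|\mathcal Mx_i-\mathcal Mx_j\|_2$, and use primes for quantities computed from $d'$. Since $d'$ has negative type, we can write $d'_{ij}=\|\phi_i-\phi_j\|^2$. Expanding the squares gives

$$\mathcal E'=2\|e\|^2,\qquad\text{where } e=\mathbb E_t\phi_{a_t}-\mathbb E_j\phi_j.$$

Let $r_i=\|x_i\|_p$ and $\bar r=\mathbb E_tr_{a_t}$. Then $\mathbb E_jr_j=\mu^*$ and $\bar r\le\mathbb E_t\mu_{a_t}+\mu^*$. Lemma 4 gives $\mathcal E'\le\mathcal E+4\eta(\bar r+\mu^*)$. Combining these with (4),

$$\mathcal E'+\eta\bar r\le19\eta\mu^*+5\delta.\tag{5}$$

Both terms on the left are nonnegative.

Put $D(i)=\mathbb E_td_{i,a_t}-\mu_i$. The choice of $o$ gives $\mu_o-\mu^*\le D(i^*)-D(o)$. By Lemma 4,

$$|D(i)-D'(i)|\le\eta(2r_i+\bar r+\mu^*).$$

Also, since $d'_{o,i^*}=r_o$,

$$D'(i^*)-D'(o)=2\langle\phi_o-\phi_{i^*},e\rangle\le\sqrt{2r_o\mathcal E'}.$$

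Using (5), $r_{i^*}=0$, $r_o\le2\mu_o$ and $\mu^*\le\mu_o\le1$, we obtain

$$\mu_o-\mu^*\le\sqrt{2r_o\mathcal E'}+2\eta(r_o+\bar r+\mu^*)\le(9\sqrt\eta+44\eta)\mu_o+15\sqrt\delta .$$

The coefficient of $\mu_o$ on the right is at most $11\sqrt\eta<1/2$. Hence

$$\mu_o\le(1+22\sqrt\eta)\mu^*+30\sqrt\delta.$$

**Step 3: arbitrary diameter.** Fix $0<\tau\le1/5$. Given any index $c$, evaluate all its distances. If $\mu_c=0$, return $c$. Otherwise let

$$N=\{j:d_{cj}\le\mu_c/\tau\}.$$

This set omits at most $\tau n$ points. It contains $i^*$, because $d_{c,i^*}\le2\mu_c$. Its diameter is at most $2\mu_c/\tau$.

Rescale $N$ by this bound, and apply Step 1 or Step 2 with additive error $\tau^2/2$. We obtain $o$ with

$$\mathbb E_{j\in N}d_{oj}\le\overline\rho_p\,\mathbb E_{j\in N}d_{i^*j}+\tau\mu_c.$$

For $j\notin N$, use $d_{oj}\le d_{i^*j}+\mu_o+\mu^*$. Summing over all $j$ gives

$$(1-\tau)\mu_o\le\overline\rho_p\,\mu^*+2\tau\mu_c .$$

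Now replace $c$ by $o$ and repeat. Any starting index has $\mu_c\le d_{c,i^*}+\mu^*\le(n+1)\mu^*$, and the contraction factor $2\tau/(1-\tau)$ is at most $1/2$. After $O(\log(n/\tau))$ repetitions, the ratio is at most $\overline\rho_p/(1-3\tau)+\tau$. Taking $\tau$ small enough proves the theorem. ∎

# Appendices

## A Proof of Lemma 1

We write the kernel as a pairing between dual spaces on which $W-J$ has small norm. Bounding that norm by interpolation follows Pisier [19].

Let $q=2p$, and let $q'=q/(q-1)<2$. For real $s,t$,

$$|s-t|^p-|s|^p-|t|^p=-p(p-1)\int_0^s\!\!\int_0^t|a-b|^{p-2}\,db\,da.\tag{6}$$

Let $\chi_s(a)$ equal $\operatorname{sgn}s$ when $a$ lies between $0$ and $s$, and $0$ otherwise. On the region $\{0<|b|<|a|\}$, with measure $|a|^{p-2}\,da\,db$, define

$$f_s(a,b)=-p(p-1)\,|1-b/a|^{p-2}\,\chi_s(a)\,|a/b|^{1/2},\qquad g_t(a,b)=\chi_t(b)\,|b/a|^{1/2}.$$

Splitting the integral according to whether $|b|<|a|$ shows that the right side of (6) is $\langle f_s,g_t\rangle+\langle f_t,g_s\rangle$. Since $|1-b/a|\le2$ and $q'/2<1$,

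$$\|f_s\|_{q'}^{q'}\le C_p\int_0^{|s|}a^{p-2}\int_0^a(a/b)^{q'/2}\,db\,da=C_p'\,|s|^p .$$

Similarly,

$$\|g_t\|_q^q=2\int_0^{|t|}b^p\int_b^\infty a^{-2}\,da\,db=\frac2p\,|t|^p .$$

For a vector $x$, let $f(x)$ be the concatenation of the functions $f_{x_k}$ over its coordinates, together with one extra atom carrying the value $\|x\|_p^p$. Define $g(x)$ in the same way, with the value $1$ on the atom. On the unit ball, $\|f(x)\|_{q'}$ and $\|g(x)\|_q$ are bounded in terms of $p$ alone. Moreover,

$$\|u-y\|_p^p=\langle f(u),g(y)\rangle+\langle g(u),f(y)\rangle .$$

Hence $P(\|u-y\|_p^p)$ is a fixed linear combination of finitely many terms $\langle\Phi(u),\Psi(y)\rangle$, where

$$\Phi(u)=f(u)^{\otimes k}\otimes g(u)^{\otimes l},\qquad\Psi(y)=g(y)^{\otimes k}\otimes f(y)^{\otimes l}.$$

Let $X=L_q(L_{q'})$, with the first $k$ variables outer and the last $l$ variables inner. Norms of tensor products multiply. So $\Psi(y)$ is bounded in $X$, and $\Phi(u)$ is bounded in its dual $L_{q'}(L_q)$, by constants depending only on $p$ and $P$.

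Let $W-J$ act on an additional outermost variable in $[n]$, with the uniform probability measure. For the mixed exponents $(2,2,2)$ its norm is at most $\lambda$. For $(\infty,\infty,1)$ its norm is at most 2, by the triangle inequality.

The Riesz–Thorin theorem for mixed norms [4] states that when the reciprocal exponents are interpolated linearly, the operator norm is at most the corresponding weighted geometric mean. Weight $1/p$ on $(2,2,2)$ and weight $1-1/p$ on $(\infty,\infty,1)$ give the exponents $(q,q,q')$. Therefore

$$\mathbb E_v\Big\|\sum_j(W-J)_{vj}\Psi(y_j)\Big\|_X\le2\lambda^{1/p}\max_j\|\Psi(y_j)\|_X .$$

Pairing with $\Phi(u_v)$ and summing over the terms proves the lemma. ∎

## B Proofs of the Geometric Facts

### B.1 Proof of Lemma 3

This is a weighted variant of the interpolation argument for Clarkson-type inequalities [21]. Let $R=\mathbb E[r]\,\mathbb E[1/r]\ge1$, and define the measures

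$$\alpha_i=\frac{2r_i\,\mathbb E[1/r]}{n},\qquad\beta_{ij}=\frac{(r_i+r_j)^2}{n^2r_ir_j}.$$

Their total masses are $2R$ and $2R+2\le4R$. Consider the operator

$$(Su)_{ij}=\frac{r_iu_i-r_ju_j}{r_i+r_j}.$$

It is a contraction from $L_\infty(\alpha)$ to $L_\infty(\beta)$. It is also a contraction from $L_2(\alpha)$ to $L_2(\beta)$, because

$$\sum_{i,j}\beta_{ij}|(Su)_{ij}|^2=\sum_i\alpha_i|u_i|^2-2\,|\mathbb E_iu_i|^2 .$$

By Riesz–Thorin, it is a contraction from $L_p(\alpha)$ to $L_p(\beta)$. Apply this to each coordinate of $u_i=x_i/r_i$ and sum over the coordinates:

$$\sum_{i,j}\beta_{ij}\Big(\frac{d_{ij}}{r_i+r_j}\Big)^p\le2R .$$

Hölder's inequality now gives

$$2\,\mathbb E_i\frac{\mu_i}{r_i}=\sum_{i,j}\beta_{ij}\frac{d_{ij}}{r_i+r_j}\le(2R)^{1/p}(4R)^{1-1/p}=2\cdot2^{1-1/p}R .$$

Divide by $2\,\mathbb E[1/r]$. ∎

### B.2 Proof of Lemma 4

Estimates of this kind for the Mazur map are known [15]. We include a short proof.

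For a vector $x$ with $r=\|x\|_p$, and for $0<\operatorname{Re}\zeta<1$, define

$$x(\zeta)_k=r\operatorname{sgn}(x_k)\,(|x_k|/r)^{p\zeta},$$

leaving zero coordinates at zero. Then $x(1/p)=x$ and $\|x(\zeta)\|_{1/\operatorname{Re}\zeta}=r$. Set $\mathcal Mx=x(1/2)$.

Fix $\zeta_0\in\{1/p,1/2\}$. Choose a real unit vector $w$ of $\ell_{1/(1-\zeta_0)}$ that norms $x(\zeta_0)-y(\zeta_0)$ in $\ell_{1/\zeta_0}$. Put

$$w(\zeta)_k=\operatorname{sgn}(w_k)\,|w_k|^{(1-\zeta)/(1-\zeta_0)}.$$

This is a unit vector of $\ell_{1/(1-\operatorname{Re}\zeta)}$. So the analytic function $F(\zeta)=\sum_kw(\zeta)_k\,(x(\zeta)_k-y(\zeta)_k)$ satisfies

$$|F(\zeta)|\le\|x(\zeta)-y(\zeta)\|_{1/\operatorname{Re}\zeta}\le K:=\|x\|_p+\|y\|_p,$$

and the first inequality is an equality at $\zeta_0$. The Schwarz lemma on the disc $|\zeta-\frac12|<\frac12$ gives

$$|F(1/p)-F(1/2)|\le4K\Big(\frac12-\frac1p\Big)\le(p-2)K .$$

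The two choices of $\zeta_0$ give the two directions of the claimed inequality. ∎
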